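\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Primal and Dual Support Vector Machines\\ Minimise the Same KL Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Silajev recently expressed the duals of support vector machines (SVMs) and kernel ridge regression as Kullback-Leibler (KL) divergences, up to an additive constant, provided that the kernel interpolates the labels. We remove this proviso and treat the primal and dual problems together. For every non-negative convex loss and every $\eta>0$, the duality gap plus $\eta$ is exactly the divergence between two conditionally Gaussian measures, one indexed by the primal variable and the other by the dual variable. We determine exactly which losses allow $\eta=0$; the SVM losses do not. If the loss must be represented by Gaussian measures, the best constant for SVMs with residuals at most $T$ is $\frac12\ln(T/\ln T)+O(1)$, and it is linear in $T$ if the covariance is fixed. Our main tool is a necessary and sufficient condition for a function of two variables to be the KL divergence of a dominated family.
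\end{abstract}

\section{Introduction}

A kernel machine with data $(X,Y)$, feature map $\phi$, loss $l$ and hyper-parameter $C>0$ minimises
\begin{equation}\label{primal}
L(w,b):=\tfrac12\|w\|^2+C\,\E[l(Y,\langle w,\phi(X)\rangle+b)].
\end{equation}
Writing $u_\pm:=\max(0,\pm u)$, support vector classification and regression correspond to
\begin{equation}
l_{\rm bin}(y,t):=(\operatorname{sign}(y)(y-t))_+,\qquad l_{\rm reg}(y,t):=(|y-t|-\varepsilon)_+ .
\end{equation}

These algorithms have been given several probabilistic readings. Sollich \cite{Sollich} and Franc, Zien and Sch\"olkopf \cite{Franc} build likelihoods for the primal problem. Polson and Scott \cite{Polson} make the hinge pseudo-likelihood Gaussian conditionally on a latent variable. Maximum entropy discrimination \cite{MED} obtains the classifier from a relative entropy projection, and Pinsky \cite{Pinsky} obtains the dual as a zero-temperature limit of entropic problems.

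Our starting point is the theorem of Silajev \cite{Silajev}. For the kernel operator $K$ and the dual variable $\alpha$, it identifies the negated classification dual with
\begin{equation}\label{silajev}
D[N(Y,K)\|N(K\alpha,K)]-\tfrac12\|K^{-1/2}Y\|^2 .
\end{equation}
It covers support vector regression and kernel ridge regression by adding a variable that is conditionally Gaussian with fixed variance. The theorem assumes $Y\in\operatorname{Im}(K^{1/2})$, and the divergence is infinite otherwise. This assumption says that $Y=\langle w,\phi(X)\rangle$ almost surely for some $w$. It holds for a sample with an invertible Gram matrix, but fails for every distribution with label noise. Moreover, the constant in \eqref{silajev} can be arbitrarily large, and the primal problem is not represented.

We replace \eqref{silajev} by the identity
\begin{equation}\label{main}
D[\mathbb Q_{w,b}\|\mathbb P_\alpha]=L(w,b)-L^*(\alpha)+\eta,
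\end{equation}
where $L^*$ is the dual objective. It holds for every non-negative convex loss and any prescribed $\eta>0$, with no interpolation assumption. Minimising over the first measure is the primal problem, and minimising over the second is the dual problem. We also classify the losses for which $\eta=0$ is possible, and find the optimal size of $\eta$ for Gaussian representations of SVMs.

The classical way to turn a convex function into a divergence is the correspondence between Bregman divergences and exponential families \cite{Banerjee}. It requires a cumulant generating function, so it does not reach the SVM losses. L\^e's embedding theorem \cite{Le} goes beyond exponential families, but it prescribes only the Fisher metric and the Amari-Chentsov tensor, which describe a smooth divergence to third order near the diagonal. We need exact values of functions that are non-smooth, unbounded and sometimes infinite, and so we characterise these functions directly.

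Section \ref{prelim} collects standard facts. Section \ref{theory} defines the measures in \eqref{main} and states the results, and section \ref{conclusion} summarises them in a table. The theorems are proved in section \ref{appendix}.

\section{Preliminaries}\label{prelim}

\subsection{Kullback-Leibler Divergence}

For probability measures $q$ and $p$, set $D[q\|p]:=\E_q[\ln(dq/dp)]$ if $q\ll p$, and $D[q\|p]:=\infty$ otherwise. We use the chain rule, Pinsker's inequality $D[q\|p]\ge2\operatorname{TV}(q,p)^2$, the joint lower semicontinuity of $D$ in total variation, and the Donsker-Varadhan inequality
\begin{equation}\label{dv}
\E_q[\xi]\le D[q\|p]+\ln\E_p[e^{\xi}],\qquad \xi\in L^1(q).
\end{equation}
These can all be found in \cite{PW}.

\subsection{Gaussian Measures}

Let $\psi(r):=r-1-\ln r$, so that $0\le\psi(r)\le\psi(r)+\psi(1/r)=(r-1)^2/r$. On the real line,
\begin{equation}\label{gauss}
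D[N(m,v)\|N(m',v')]=\frac{(m-m')^2}{2v'}+\frac12\psi\Big(\frac v{v'}\Big).
\end{equation}
On a separable Hilbert space we use two theorems from \cite{Bogachev}.
\begin{itemize}
\item (Cameron-Martin) $D[N(m,\Sigma)\|N(m',\Sigma)]=\frac12\|m-m'\|_\Sigma^2$, where $\|h\|_\Sigma:=\|\Sigma^{-1/2}h\|$ on $\operatorname{Im}(\Sigma^{1/2})$ and $\|h\|_\Sigma:=\infty$ elsewhere.
\item (Feldman-H\'ajek) Two Gaussian measures that are not mutually singular are equivalent. In suitable measurable coordinates they are then the finite or countable products $\bigotimes_kN(0,1)$ and $\bigotimes_kN(m_k,v_k)$, with $v_k>0$ and $\sum_k(m_k^2+(v_k-1)^2)<\infty$.
\end{itemize}

We call a measure on $\{1,2,\dots\}\times\R$ \emph{conditionally Gaussian} if its first coordinate equals $n$ with probability $2^{-n}$ and, given this, its second coordinate has a law $N(m_n,v_n)$ with $v_n>0$. All such measures have the same first marginal. The divergence between two of them is therefore the sum of the terms \eqref{gauss} with weights $2^{-n}$.

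\section{Theory}\label{theory}

\subsection{Primal and Dual Problems}

A \emph{loss} is a Borel function $l:\R^2\to[0,\infty)$ that is convex in its second argument. Put $\ell_y:=Cl(y,\cdot)$, let $\ell_y^*$ be its convex conjugate, and define the Fenchel-Young gap
\begin{equation}
G_y(t,a):=\ell_y(t)+\ell_y^*(a)-at\in[0,\infty].
\end{equation}
This function is lower semicontinuous in $(t,a)$ and vanishes exactly when $a\in\partial\ell_y(t)$.

A \emph{learning problem} consists of a law $\mu$ for $(X,Y)$ and a measurable feature map $\phi$ into a separable Hilbert space $H$, with $\E\|\phi(X)\|^2<\infty$ and $\E[l(Y,0)]<\infty$. We take $\mu$ complete and $\Phi:=L^2(\mu)$ separable. The operator $A:H\to\Phi$, $Aw:=\langle w,\phi(X)\rangle$, is Hilbert-Schmidt, and $K:=AA^*$. A component of $w$ in $\ker A$ only increases $L$, so we assume that $A$ is injective. Polar decomposition then gives $\operatorname{Im}(K^{1/2})=\operatorname{Im}(A)$ and $\|Aw\|_K=\|w\|$. The setting of \cite{Silajev} is the case where $\phi(x)$ is the value at $x$ of a Gaussian field.

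Write $\theta:=(w,b)$ and $f_\theta:=Aw+b$. The dual objective of \eqref{primal} is
\begin{equation}
L^*(\alpha):=-\tfrac12\langle\alpha,K\alpha\rangle_\Phi-\E[\ell_Y^*(-\alpha)],\qquad\alpha\in\Phi .
\end{equation}
It is well defined in $[-\infty,\infty)$ because $\ell_y^*\ge-\ell_y(0)$. Call $(\theta,\alpha)$ \emph{admissible} if $b\,\E[\alpha]=0$. This covers machines with an offset, whose dual has the constraint $\E[\alpha]=0$, and machines with $b=0$. For the SVM losses,
\begin{equation}\label{conj}
\begin{aligned}
l_{\rm bin}:&\quad \ell_y^*(a)=ay&&\text{if }-\operatorname{sign}(y)a=|a|\le C,\\
l_{\rm reg}:&\quad \ell_y^*(a)=ay+\varepsilon|a|&&\text{if }|a|\le C,
\end{aligned}
\end{equation}
and $\ell_y^*(a)=\infty$ when these \emph{box constraints} fail. Kernel ridge regression has $\ell_y(t)=(y-t)^2/(2\varepsilon)$ and $b=0$.

Expanding $\|Aw-K\alpha\|_K^2=\|w-A^*\alpha\|^2$ gives, for admissible pairs,
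\begin{equation}\label{gap}
L(\theta)-L^*(\alpha)=\tfrac12\|Aw-K\alpha\|_K^2+\E[G_Y(f_\theta,-\alpha)].
\end{equation}
This decomposition is standard; see \cite[Theorem 1]{AFDC} for a general form.

\subsection{Channels}

The identities of \cite{Silajev} are the restriction of \eqref{gap} to the single primal point with $Aw=Y$ and $b=0$. Indeed, $G_y(y,a)$ equals $0$, $\varepsilon|a|$ and $\varepsilon a^2/2$ for the three algorithms, whenever it is finite.

Any other fixed $\theta$ with $L(\theta)<\infty$, such as $\theta=0$, can be used instead. Take an orthonormal basis $(e_k)$ of $\Phi$ and let $\Gamma_r:=\bigotimes_kN(\langle r,e_k\rangle,1)$. For admissible $(\theta,\alpha)$ with $L^*(\alpha)>-\infty$ and $r:=\sqrt{2G_Y(f_\theta,-\alpha)}$, equation \eqref{gap} reads
\begin{equation}
D[N(Aw,K)\otimes\Gamma_0\,\|\,N(K\alpha,K)\otimes\Gamma_r]=L(\theta)-L^*(\alpha).
\end{equation}
This elementary step already removes the interpolation assumption for the dual problem. However, the second measure now depends on $\theta$. To represent both problems by one divergence, we must keep the two variables apart.

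A \emph{channel} is a pair of measurable families $q_{y,t}$ and $p_{y,a}$, for $y,t,a\in\R$, of probability measures on a standard Borel space. Here the label $y$ carries the $\sigma$-algebra $\mathcal U$ of universally measurable sets, which suffices for integration against any complete $\mu$. A channel defines two laws for a vector $(X,Y,Z,R)$:
\begin{equation}
\begin{aligned}
\mathbb Q_\theta:&\quad (X,Y)\sim\mu,&&Z\sim N(Aw,K),&&R\,|\,X,Y\sim q_{Y,f_\theta},\\
\mathbb P_\alpha:&\quad (X,Y)\sim\mu,&&Z\sim N(K\alpha,K),&&R\,|\,X,Y\sim p_{Y,-\alpha}.
\end{aligned}
\end{equation}
In both, $Z$ is independent of $(X,Y,R)$. The channel has \emph{excess} $\eta$ for $l$ if \eqref{main} holds for every learning problem and every admissible pair. It is thus fixed before the data and the kernel are chosen, and cannot use the solution.

\begin{lemma}[Pointwise Criterion]\label{pointwise}
A channel has excess $\eta$ if and only if
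\begin{equation}\label{local}
D[q_{y,t}\|p_{y,a}]=G_y(t,a)+\eta\qquad\text{for all }y,t,a .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{pointwise}]
The chain rule gives $D[\mathbb Q_\theta\|\mathbb P_\alpha]=\frac12\|Aw-K\alpha\|_K^2+\E\big[D[q_{Y,f_\theta}\|p_{Y,-\alpha}]\big]$. By \eqref{gap}, condition \eqref{local} is sufficient. For necessity, let $\mu$ be a point mass with label $y$, and take $H=\R$, $\phi=1$, $\theta=(t,0)$ and $\alpha=-a$.
\end{proof}

\subsection{Divergence Connection}

We can now state the main result. Recall that the second derivative of a convex function on $\R$ exists almost everywhere.

\begin{theorem}[Duality Gaps as Divergences]\label{thm:main}
Let $l$ be a loss.
\begin{enumerate}
\item For every $\eta>0$, there is a conditionally Gaussian channel with excess $\eta$ for $l$.
\item The following are equivalent:
\begin{enumerate}
\item some channel has excess $0$ for $l$;
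\item some conditionally Gaussian channel has excess $0$ for $l$;
\item for each $y$, either $\ell_y$ is constant, or $\ell_y$ is differentiable and $\{\ell_y''>0\}$ meets every non-empty open interval in a set of positive Lebesgue measure.
\end{enumerate}
\end{enumerate}
\end{theorem}

The identity \eqref{main} holds in $[0,\infty]$, so the divergence enforces the box constraints by being infinite outside them. For SVMs, $L^*(0)=0$, and the primal objective itself is $D[\mathbb Q_\theta\|\mathbb P_0]-\eta$.

Condition (c) holds for the logistic and exponential losses and for $|y-t|^p$ with $p>1$. For $p\ne2$, neither this power nor its conjugate is a cumulant generating function. The condition fails for $l_{\rm bin}$, $l_{\rm reg}$, the squared hinge and the Huber loss, so part 1 is optimal for these. Strict convexity together with continuous differentiability is not enough, since $\ell_y'$ may be a strictly increasing singular function.

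The channels are obtained from the following theorem.

\begin{theorem}[Characterisation of KL Divergences]\label{thm:char}
Let $S,S'$ be non-empty sets and $F:S\times S'\to[0,\infty]$. The following are equivalent.
\begin{enumerate}
\item $F(t,a)=D[q_t\|p_a]$ for some probability measures on a countably generated measurable space, all dominated by one $\sigma$-finite measure.
\item There are a separable metric space $(M,d)$ and maps $i:S\to M$, $j:S'\to M$ such that
\begin{enumerate}
\item[(i)] $F(t,a)\ge d(i(t),j(a))^2$;
\item[(ii)] $F(t,a)=0$ whenever $i(t)=j(a)$;
\item[(iii)] $F(t,a)\le\liminf_nF(t_n,a_n)$ whenever $i(t_n)\to i(t)$ and $j(a_n)\to j(a)$.
\end{enumerate}
\item $F(t,a)=D[q_t\|p_a]$ for some conditionally Gaussian measures.
\end{enumerate}
Suppose further that $S=S'=\R$, that $F_y,i_y,j_y$ satisfy statement 2 for each $y\in\R$ with one fixed $M$, and that they are jointly Borel in $y$ and their arguments. Then the measures in statement 3 can be chosen to form a channel.
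\end{theorem}

\subsection{Gaussian Channels}

We next ask what is lost by dropping the discrete coordinate. Call a channel \emph{Gaussian} if all its measures are Gaussian on a separable Hilbert space of any dimension. Say that it has \emph{fixed covariance} if, as in \cite{Silajev}, these measures share one covariance operator.

A channel has \emph{excess $\eta$ up to residual $T$} if \eqref{main} holds for all learning problems and all admissible pairs that satisfy the box constraints and $|Y-f_\theta|\le T$ almost surely. By the proof of Lemma~\ref{pointwise}, this is equivalent to \eqref{local} for $|y-t|\le T$ and $\ell_y^*(a)<\infty$.

\begin{theorem}[Optimal Gaussian Excess]\label{thm:gauss}
Let $l=l_{\rm bin}$ and $\tau:=CT>0$. The infimum of the excess up to residual $T$ is
\begin{enumerate}
\item exactly $\tau/8$ over Gaussian channels with fixed covariance;
\item $\frac12\ln(\tau/\ln\tau)+O(1)$ over all Gaussian channels, for $\tau\ge3$, with an absolute implied constant.
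\end{enumerate}
The upper bounds are achieved by explicit channels on $\R^3$ and $\R^4$ respectively. The lower bound in part 2 holds even if only the measures $p_{y,a}$ are required to be Gaussian. For $l=l_{\rm reg}$, the same estimates hold with $\tau:=2CT$, up to an additive error of at most $C\varepsilon$.
\end{theorem}

In particular, no Gaussian channel has finite excess for an SVM on its whole parameter space. The word ``conditionally'' cannot be removed from Theorem~\ref{thm:main}.

\subsection{Finite Dimensions}

For a training set $(x_k,y_k)_{k=1}^n$, the classical objectives use sums in place of expectations, and $K$ is the Gram matrix. Equation \eqref{gap} holds with the same replacement. Drawing one channel output for each training point gives
\begin{equation}
D\Big[N(Aw,K)\otimes\bigotimes_{k=1}^nq_{y_k,f_\theta(x_k)}\,\Big\|\,N(K\alpha,K)\otimes\bigotimes_{k=1}^np_{y_k,-\alpha_k}\Big]=L(\theta)-L^*(\alpha)+n\eta ,
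\end{equation}
whatever the rank of $K$. With the channels of Theorem~\ref{thm:gauss}, and within their range, both measures are finite dimensional Gaussians. With those of Theorem~\ref{thm:main}, the constant $n\eta$ is as small as we wish.

\section{Conclusion}\label{conclusion}

For every non-negative convex loss, the primal and dual problems minimise one divergence over its two arguments. The existence of a KL representation is therefore not special to SVMs. What distinguishes one loss from another is the constant that the representation requires, as table \ref{summary} shows. Its last row follows from the channel $q_{y,t}=N(t,\varepsilon)$, $p_{y,a}=N(y+\varepsilon a,\varepsilon)$. We leave open the $O(1)$ term in Theorem~\ref{thm:gauss} and the analogue of condition (c) for vector-valued predictions.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
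\hline
Algorithm & Fixed covariance & Gaussian & Conditionally Gaussian\\
\hline
Support vector classification & $CT/8$ & $\frac12\ln\frac{T}{\ln T}+O(1)$ & $0$, not attained\\
\hline
Support vector regression & $CT/4+O(1)$ & $\frac12\ln\frac{T}{\ln T}+O(1)$ & $0$, not attained\\
\hline
Kernel ridge regression & $0$ & $0$ & $0$\\
\hline
\end{tabular}
\caption{Infimum of the excess for fixed $C$ and $\varepsilon$. The first two channel types are restricted to residuals at most $T$, with $T\to\infty$. The third is unrestricted.}
\label{summary}
\end{table}

\section{Appendix}\label{appendix}

We prove Theorem~\ref{thm:char} first. The plan is to write $F$ as a sum of products, realise each product as a Gaussian divergence with a small error, and remove the errors by iteration. Correcting a fixed fraction of the remaining defect at each stage is an idea borrowed from Nash \cite{Nash}.

\begin{lemma}[Separated Products]\label{products}
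Let $M$ be a separable metric space. There are Lipschitz functions $\omega_k,\omega_k':M\to[0,1]$ with $\omega_k\omega_k'\equiv0$, and integers $n_k$, for $k\ge1$, with the following property. Whenever $F\ge0$, $i$ and $j$ satisfy (ii) and (iii), there are $c_k\in[0,n_k]$ such that
\[
F(t,a)=\sum_{k\ge1}c_k\,\omega_k(i(t))^2\,\omega_k'(j(a))^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{products}]
List as $\nu_1,\nu_2,\dots$ the functions $\min(1,(2-d(\cdot,x')/r)_+)$, where $x'$ ranges over a countable dense set and $r$ over the positive rationals. For each point $x$ and neighbourhood $U$ of $x$, some $\nu_k$ equals $1$ at $x$ and vanishes outside $U$. For a word $\sigma\in\{0,1\}^n$, put
\[
\omega_\sigma:=\prod_{k:\sigma_k=1}\sin(\tfrac\pi2\nu_k)\prod_{k:\sigma_k=0}\cos(\tfrac\pi2\nu_k),\qquad O_\sigma:=\{\omega_\sigma>0\}.
\]
These functions are Lipschitz and satisfy $\omega_\sigma^2=\omega_{\sigma0}^2+\omega_{\sigma1}^2$. Hence $\sum_{|\sigma|=n}\omega_\sigma^2=1$.

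For words $\sigma,\sigma'$ of length $n$, set $m_{\sigma\sigma'}:=0$ if $O_\sigma\cap O_{\sigma'}\ne\varnothing$. Otherwise set
\begin{equation}\label{infimum}
m_{\sigma\sigma'}:=\min\big(n,\ \inf\{F(t,a):i(t)\in O_\sigma,\ j(a)\in O_{\sigma'}\}\big),
\end{equation}
where $\inf\varnothing=\infty$. These numbers do not decrease when both words are extended by a letter. Define
\[
F^{(n)}(t,a):=\sum_{|\sigma|=|\sigma'|=n}m_{\sigma\sigma'}\,\omega_\sigma(i(t))^2\,\omega_{\sigma'}(j(a))^2 .
\]
This is a convex combination of numbers that are at most $F(t,a)$, so $F^{(n)}\le F$.

We claim that $F^{(n)}\to F$ pointwise. Let $0<c<F(t,a)$. By (ii), $i(t)\ne j(a)$. By (iii), these points have disjoint neighbourhoods $U,U'$ such that $F>c$ on $i^{-1}(U)\times j^{-1}(U')$. Choose $\nu_k$ for $(i(t),U)$ and $\nu_{k'}$ for $(j(a),U')$ as above, and let $n\ge\max(k,k',c)$. If $\omega_\sigma(i(t))>0$, then $\sigma_k=1$, so $O_\sigma\subseteq U$. In the same way, $\omega_{\sigma'}(j(a))>0$ implies $O_{\sigma'}\subseteq U'$. Every term of positive weight thus has $m_{\sigma\sigma'}\ge c$, which proves the claim.

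Finally, $F^{(0)}=0$, and $F^{(n)}-F^{(n-1)}$ has the same form as $F^{(n)}$ with coefficients $m_{\sigma\sigma'}-m_{\bar\sigma\bar\sigma'}\in[0,n]$, where the bar deletes the last letter. Such a coefficient is zero unless $\omega_\sigma\omega_{\sigma'}\equiv0$. Enumerating the pairs of words with this property, and adding zero terms if there are only finitely many, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Statement 3 clearly implies statement 1. Given statement 1, let $M$ be the set of all the measures $q_t,p_a$ with the total variation metric, and put $i(t):=q_t$, $j(a):=p_a$. The space $M$ is separable because it embeds in a separable $L^1$ space. Pinsker's inequality gives (i), property (ii) is immediate, and lower semicontinuity of $D$ gives (iii).

Assume statement 2. Replacing $d$ by $\min(1,d)$, we may suppose $d\le1$. Throughout, functions of $(x,z)\in M^2$ are regarded as functions of $(t,a)$ through $x=i(t)$ and $z=j(a)$.

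\emph{Step 1: one product.} Let $\omega,\omega':M\to[0,1]$ be $\Lambda$-Lipschitz with $\omega\omega'\equiv0$. For $c\ge0$ and $\delta,\rho>0$, define
\begin{equation}\label{block}
\gamma_x:=N\Big(\omega(x)\sqrt{2c/\rho},\ \frac1{\omega'(x)^2+\delta}\Big),\qquad x\in M .
\end{equation}
Since $\omega(z)\omega'(z)=0$, formula \eqref{gauss} gives
\[
\rho\,D[\gamma_x\|\gamma_z]=c\,\omega(x)^2\omega'(z)^2+e(x,z),
\]
where
\[
e(x,z):=c\delta(\omega(x)-\omega(z))^2+\frac\rho2\,\psi\Big(\frac{\omega'(z)^2+\delta}{\omega'(x)^2+\delta}\Big).
\]
The error $e$ is continuous, and $\psi(r)\le(r-1)^2/r$ yields
\begin{equation}\label{error}
0\le e\le(c\delta+2\rho/\delta^2)\Lambda^2d^2 .
\end{equation}

\emph{Step 2: the parameters.} Take $\omega_k,\omega_k',n_k$ from Lemma~\ref{products}, and let $\Lambda_k$ be a Lipschitz constant for $\omega_k$ and $\omega_k'$. Enumerate the pairs $(r,k)$ with $r\ge0$ and $k\ge1$. For each in turn, choose a small $\delta_{rk}>0$ and then a large, previously unused positive integer $n(r,k)$, so that $\rho_{rk}:=2^{-n(r,k)}$ satisfies
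\begin{equation}\label{budget}
(n_k\delta_{rk}+2\rho_{rk}/\delta_{rk}^2)\Lambda_k^2\le2^{-k}4^{-r-1}.
\end{equation}
These choices depend only on $M$.

\emph{Step 3: the iteration.} Put $F_0:=F$. Suppose that $F_r$ satisfies (ii), (iii) and $F_r\ge4^{-r}d^2$. Then $F_r-\frac124^{-r}d^2$ is non-negative and satisfies (ii) and (iii), so Lemma~\ref{products} expands it with coefficients $c_{rk}\in[0,n_k]$. Let $\gamma^{rk}$ be the family \eqref{block} built from $\omega_k,\omega_k',c_{rk},\delta_{rk},\rho_{rk}$. Step 1 gives
\[
D_r:=\sum_k\rho_{rk}D[\gamma^{rk}_x\|\gamma^{rk}_z]=F_r-\tfrac124^{-r}d^2+e_r,
\]
where $e_r$ is the sum of the errors. By \eqref{error} and \eqref{budget}, this sum converges uniformly on $M^2$. Hence $e_r$ is continuous and $0\le e_r\le4^{-r-1}d^2$.

Define $F_{r+1}:=\frac124^{-r}d^2-e_r$. It is continuous on $M^2$, and
\[
F_r=D_r+F_{r+1},\qquad 4^{-r-1}d^2\le F_{r+1}\le\tfrac124^{-r}d^2 .
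\]
The first equality also holds where $F_r=\infty$. The induction can therefore continue, and $F_r\to0$, so $F=\sum_{r\ge0}D_r$.

Let $q_t$ and $p_a$ have the conditional laws $\gamma^{rk}_{i(t)}$ and $\gamma^{rk}_{j(a)}$ at the index $n(r,k)$, and $N(0,1)$ at every unused index. Then $D[q_t\|p_a]=\sum_rD_r=F(t,a)$, which is statement 3.

\emph{Step 4: measurability.} The construction depends on $y$ only through $i_y$, $j_y$ and the coefficients $c_{rk}(y)$. Suppose that $F_r$ is $\mathcal U\otimes\mathcal B(\R^2)$-measurable in $(y,t,a)$. The set of $y$ for which an infimum in \eqref{infimum}, taken at stage $r$, lies below a given number is then the projection of a set in $\mathcal U\otimes\mathcal B(\R^2)$. Such projections belong to $\mathcal U$ by the measurable projection theorem \cite[Theorem III.23]{CV}. Thus every $c_{rk}$ is $\mathcal U$-measurable, and $F_{r+1}$ is jointly measurable. By induction, all the conditional means and variances are jointly measurable.
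\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work with \eqref{local}. The function $G$ is Borel in $(y,t,a)$, because the supremum defining $\ell_y^*$ may be taken over the rationals.

\emph{Part 1.} Let $M$ consist of two copies of $\R$. Use the distance $\sqrt\eta\min(1,|x-z|)$ within each copy and the distance $\sqrt\eta$ between the copies. Let $i$ and $j$ be the two inclusions. For $F=G_y+\eta$, property (i) follows from $G_y\ge0$, property (ii) is vacuous, and (iii) is the lower semicontinuity of $G_y$. Theorem~\ref{thm:char} provides the channel.

\emph{Part 2, (c) implies (b).} Take $M=\R$ with $d(x,z):=|x-z|/\sqrt2$. Fix $y$ and omit it from the notation. If $\ell$ is constant, then $G(t,0)=0$ and $G(t,a)=\infty$ for $a\neq0$, so $i(t):=0$ and $j(a):=a$ satisfy (i)--(iii).

Otherwise $\ell'$ is continuous. It is also strictly increasing, since $\ell'(r')-\ell'(r)\ge\int_r^{r'}\ell''>0$ for $r<r'$. Let $J$ be the open interval $\ell'(\R)$, and define
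\[
h(t):=\int_{-\infty}^t\min(e^{-|r|},\ell''(r))\,dr,\qquad s(a):=\sup\{r\text{ rational}:\ell'(r)<a\}\in[-\infty,\infty].
\]
By (c), $h$ is finite, continuous and strictly increasing on $[-\infty,\infty]$. The map $s$ is continuous and inverts $\ell'$ on $J$. Let $\hat a$ be the point of the closure $\bar J$ nearest to $a$, and put
\[
i(t):=h(t),\qquad j(a):=h(s(a))+a-\hat a .
\]
Both maps are continuous and strictly increasing on $\R$, so they are homeomorphisms onto their images. Hence (iii) follows from the lower semicontinuity of $G$. Also, $i(t)=j(a)$ only when $a=\ell'(t)$, which gives (ii).

For (i), we may assume $a\in\bar J$, since otherwise $G(t,a)=\infty$. For $r$ between $t$ and $s(a)$, the numbers $a-\ell'(r)$ and $h(s(a))-h(r)$ both have the sign of $s(a)-t$, and the first is at least as large in absolute value. As $0\le h'\le1$ almost everywhere, we obtain, with oriented integrals,
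\[
G(t,a)=\int_t^{s(a)}(a-\ell'(r))\,dr\ge\int_t^{s(a)}(h(s(a))-h(r))h'(r)\,dr=\tfrac12(j(a)-i(t))^2 .
\]
The maps $i,j$ are built from $l$ by limits of difference quotients, integrals and countable suprema and infima, so they are jointly Borel in $y$ and their arguments. Theorem~\ref{thm:char} gives (b), which trivially implies (a).

\emph{Part 2, (a) implies (c).} Fix $y$ and suppose $D[q_t\|p_a]=G(t,a)$. Then $q_t=p_a$ whenever $a\in\partial\ell(t)$. If $\partial\ell(t)$ contained two points $a\ne a'$, we would have $p_a=p_{a'}$ and so $G(\cdot,a)=G(\cdot,a')$. But these finite functions differ by a non-constant affine function. Hence $\ell$ is differentiable.

Suppose that $\ell''=0$ almost everywhere on $[t_0,t_1]$, where $t_0<t_1$. For $r<r'$, Pinsker's inequality and convexity give
\[
\operatorname{TV}(q_r,q_{r'})^2\le D[q_r\|p_{\ell'(r')}]=G(r,\ell'(r'))\le(r'-r)(\ell'(r')-\ell'(r)).
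\]
Divide $[t_0,t_1]$ into $n$ equal intervals, and let $\xi_n$ be the step function whose value on each is the difference quotient of $\ell'$ over that interval. The triangle inequality yields
\[
\operatorname{TV}(q_{t_0},q_{t_1})\le\int_{t_0}^{t_1}\sqrt{\xi_n(r)}\,dr .
\]
Now $\xi_n\to0$ almost everywhere, while $\int\xi_n=\ell'(t_1)-\ell'(t_0)$. The functions $\sqrt{\xi_n}$ are thus bounded in $L^2$, hence uniformly integrable, and their integrals tend to zero. So $q_{t_0}=q_{t_1}$. It follows that $G(t_0,a)=G(t_1,a)$, that is, $\ell(t_1)-\ell(t_0)=a(t_1-t_0)$, for every $a\in\ell'(\R)$. Therefore $\ell$ is affine. Being non-negative, it is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{Step 1: reduction.} Given functions $\xi(t)\ge0$ and $\zeta(a)\ge0$, we may replace $q_t$ and $p_a$ by
\[
q_t\otimes N\big((\sqrt{2\xi(t)},0),I\big),\qquad p_a\otimes N\big((0,\sqrt{2\zeta(a)}),I\big).
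\]
This \emph{padding} adds $\xi(t)+\zeta(a)$ to the divergence and preserves each class of channels in the theorem. Define
\[
g(u,\beta):=u_+-\beta u=(1-\beta)u_++\beta u_-,\qquad |u|\le\tau,\quad0\le\beta\le1 .
\]
For $l_{\rm bin}$ and $y\ne0$, equation \eqref{conj} gives $G_y(t,a)=g(u,\beta)$ with $u=C\operatorname{sign}(y)(y-t)$ and $\beta=-\operatorname{sign}(y)a/C$. For $y=0$, only $a=0$ is feasible, and two shifted Gaussians with divergence $\eta$ suffice. For $l_{\rm reg}$, taking $u=2C(y-t)$ and $\beta=(C-a)/(2C)$ gives
\[
G_y(t,a)=g(u,\beta)-C\min(\varepsilon,|y-t|)+\varepsilon|a| .
\]
Both $C\min(\varepsilon,|y-t|)$ and $\varepsilon|a|$ lie in $[0,C\varepsilon]$. Padding therefore converts a representation of $g+\eta$ into one of $G_y+\eta+C\varepsilon$, and a representation of $G_y+\eta$ into one of $g+\eta+C\varepsilon$. It remains to study
\begin{equation}\label{normalised}
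D[q_u\|p_\beta]=g(u,\beta)+\eta .
\end{equation}

\emph{Step 2: fixed covariance.} Here $\sqrt D$ is symmetric and satisfies the triangle inequality, by the Cameron-Martin formula. Along the chain $q_\tau,p_1,q_0,p_0$, consecutive measures have divergence $\eta$, whereas $D[q_\tau\|p_0]=\tau+\eta$. Thus $\sqrt{\tau+\eta}\le3\sqrt\eta$, which means $\eta\ge\tau/8$.

Conversely, take identity covariance on $\R^3$, and give $q_u$ and $p_\beta$ the respective means
\[
\Big(\frac u{\sqrt\tau},\ \sqrt{|u|-u^2/\tau},\ 0\Big),\qquad\Big(\sqrt\tau(\beta-\tfrac12),\ 0,\ \sqrt{\tau\beta(1-\beta)}\Big).
\]
Half their squared distance is $\frac12|u|-(\beta-\frac12)u+\tau/8=g(u,\beta)+\tau/8$.

\emph{Step 3: the general upper bound.} Put $\kappa:=\ln(1+2\tau)/(2\tau)\in(0,1)$ and
\[
q_u:=N\big(0,\operatorname{diag}(1+2u_+,\,1+2u_-)\big),\qquad p_\beta:=N\Big(0,\operatorname{diag}\Big(\frac1{1-\beta+\kappa},\,\frac1{\beta+\kappa}\Big)\Big).
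\]
By \eqref{gauss},
\[
D[q_u\|p_\beta]=g(u,\beta)+\Big[\kappa|u|-\tfrac12\ln(1+2|u|)\Big]+\Big[\kappa-\tfrac12-\tfrac12\ln\big((1-\beta+\kappa)(\beta+\kappa)\big)\Big].
\]
The first bracket is convex in $|u|$ and vanishes at $|u|=0$ and $|u|=\tau$, so it is non-positive. The second is at most $\frac12+\frac12\ln(1/\kappa)$. Padding gives \eqref{normalised} on $\R^4$ with
\[
\eta=\frac12+\frac12\ln\frac{2\tau}{\ln(1+2\tau)} .
\]

\emph{Step 4: the general lower bound.} Assume \eqref{normalised}, with $p_0$ and $p_1$ Gaussian. Both dominate $q_0$, so they are not mutually singular. By the Feldman-H\'ajek theorem, we may write $p_0=\bigotimes_kN(0,1)$ and $p_1=\bigotimes_kN(m_k,v_k)$. The numbers
\[
V:=\max(1,\sup\nolimits_kv_k),\qquad V':=\max(1,\sup\nolimits_k1/v_k)
\]
are finite. We bound them from above using $q_0$ and from below using $q_{\pm\tau}$.

Let $\chi(v):=\ln\frac{1+v}{2\sqrt v}$. Jensen's inequality and Gaussian integration give
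\begin{equation}\label{affinity}
2\eta=D[q_0\|p_0]+D[q_0\|p_1]\ge-2\ln\int\sqrt{dp_0\,dp_1}=\sum_k\Big(\frac{m_k^2}{2(1+v_k)}+\chi(v_k)\Big).
\end{equation}
We have $\chi(v)\ge\max(0,\frac12|\ln v|-\ln2)$. Considering the indices with $v_k>1$ and those with $v_k<1$ separately, we get
\begin{equation}\label{upperV}
2\eta\ge\tfrac12\ln(VV')-\ln4 .
\end{equation}

Next, let $\xi:=\ln(dp_1/dp_0)$. Since $D[q_\tau\|p_0]=\tau+\eta$ and $D[q_\tau\|p_1]=\eta$ are finite, $\xi$ is $q_\tau$-integrable with mean $\tau$. Apply \eqref{dv} to $\lambda\xi$, where $\lambda:=1/(2V)$:
\begin{equation}\label{tilt}
\tau\le2V\eta+\frac1\lambda\ln\E_{p_1}[e^{\lambda\xi}].
\end{equation}
Note that $|\lambda(v_k-1)|\le\frac12$. Integrating coordinate by coordinate and using Fatou's lemma,
\[
\frac1\lambda\ln\E_{p_1}[e^{\lambda\xi}]\le\sum_k\Big(\frac{(1+\lambda)m_k^2}{2(1-\lambda(v_k-1))}-\frac12\ln v_k-\frac1{2\lambda}\ln(1-\lambda(v_k-1))\Big).
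\]
The first term of each summand is at most $\frac32m_k^2\le6V\frac{m_k^2}{2(1+v_k)}$. Since $-\ln(1-x)\le x+x^2$ for $|x|\le\frac12$, the other two terms together are at most $\Psi(v_k)$, where
\[
\Psi(v):=\frac12\psi(v)+\frac{(v-1)^2}{4\max(1,v)} .
\]
The ratio $\Psi(v)/(\max(1,v)\chi(v))$ is continuous for $v\ne1$, and has the limits $1$, $4$ and $0$ as $v$ tends to $0$, $1$ and $\infty$. It is therefore bounded by an absolute constant $c_0$, which we take to be at least $6$. By \eqref{affinity}, the sum is at most $2c_0V\eta$. Hence \eqref{tilt} gives $\tau\le c_1V\eta$, where $c_1:=2+2c_0$.

Exchanging $p_0$ with $p_1$ and using $q_{-\tau}$ replaces each $v_k$ by $1/v_k$, and gives $\tau\le c_1V'\eta$. Substituting both bounds into \eqref{upperV} yields
\[
\eta\,e^{2\eta}\ge\frac\tau{4c_1}.
\]
So either $\eta\ge\ln\tau$ or $e^{2\eta}\ge\tau/(4c_1\ln\tau)$. For $\tau\ge3$, both cases imply $\eta\ge\frac12\ln(\tau/\ln\tau)-\frac12\ln(4c_1)$. This step never used that the measures $q_u$ are Gaussian.
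\end{proof}

\begin{thebibliography}{99}
\bibitem{AFDC} P.-C. Aubin-Frankowski and Y. De Castro. Fenchel-Young duality gaps: certified early stopping for regularized inverse problems. arXiv:2609.17629, 2026.
\bibitem{Banerjee} A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh. Clustering with Bregman divergences. \emph{Journal of Machine Learning Research}, 6:1705--1749, 2005.
\bibitem{Bogachev} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{CV} C. Castaing and M. Valadier. \emph{Convex Analysis and Measurable Multifunctions}. Springer, 1977.
\bibitem{Franc} V. Franc, A. Zien and B. Sch\"olkopf. Support vector machines as probabilistic models. In \emph{International Conference on Machine Learning}, 2011.
\bibitem{MED} T. Jaakkola, M. Meila and T. Jebara. Maximum entropy discrimination. In \emph{Advances in Neural Information Processing Systems 12}, 1999.
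\bibitem{Le} H. V. L\^e. Statistical manifolds are statistical models. \emph{Journal of Geometry}, 84:83--93, 2005.
\bibitem{Nash} J. Nash. $C^1$ isometric imbeddings. \emph{Annals of Mathematics}, 60:383--396, 1954.
\bibitem{Pinsky} E. Pinsky. Support vector machines as degenerate Fermi and Bose systems: exclusion, residual entropy and condensation in margin classifiers. arXiv:2612.11257, 2026.
\bibitem{Polson} N. G. Polson and S. L. Scott. Data augmentation for support vector machines. \emph{Bayesian Analysis}, 6:1--23, 2011.
\bibitem{PW} Y. Polyanskiy and Y. Wu. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.
\bibitem{Silajev} I. Silajev. Support vector machines directly minimise KL divergence. arXiv preprint, November 2026.
\bibitem{Sollich} P. Sollich. Probabilistic methods for support vector machines. In \emph{Advances in Neural Information Processing Systems 12}, 1999.
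\end{thebibliography}

\end{document}
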